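\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tc}{\tilde c}

\title{An Explicit Functional Limit Theorem for Sigmoid Networks\\ and Their Significance Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of a fully trained single-layer logistic network with $\ell_1$-bounded weights. To first order, its error is the noise passed through an ideal low-pass filter whose pass band is an explicit polytope. The locally rescaled error converges, together with its gradient, to a Gaussian field with closed-form covariance. At a random location this holds at rates up to the minimax rate of the Sobolev class, and the errors need only a finite variance. Under further conditions it holds at every interior location. The result removes the maximization hypothesis of Horel and Giesecke (2020) and improves their rate by a power of the sample size. It also gives the null distribution of their gradient statistic, a pivotal chi-square test, and simultaneous confidence bands.
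\end{abstract}

\section{Introduction}

Users of a fitted neural network often want to know which inputs matter. The partial derivatives of the network are a natural place to look, since standard software supplies them. To decide whether a derivative is large, however, one needs its sampling distribution. This is hard to obtain when the hidden weights are trained, because the fit is then a nonlinear function of the data with no closed form.

Horel and Giesecke (2020) address this problem for a sigmoid network $f_n$ fitted to a regression function $f_0$ in a Sobolev ball on a $d$-dimensional cube. Their main theorem states that $r_n(f_n-f_0)$ converges in law in $L^2$ to the argmax of a Gaussian process, where
\[
r_n=(n/\log n)^{(d+1)/(2(2d+1))}.
\]
Its Condition~4 assumes that $f_n$ nearly maximizes the \emph{centered} empirical criterion, a property that least squares does not provide. We prove a limit theorem for the least squares network without such an assumption. We show that the network has an equivalent kernel, which we compute, and that its error converges on the scale of this kernel to a band-limited Gaussian field. The change in the form of the limit is unavoidable: in our setting, no rescaling of $f_n-f_0$ has a nonzero limit in law in $L^2$.

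The theorem strengthens the earlier one in four ways. First, its hypotheses concern only the model, the tuning parameters and the accuracy of the optimizer. Second, for smoothness $s$ the rate can be as fast as the minimax rate $n^{s/(2s+d)}$. On the class considered by Horel and Giesecke with $d=3$, the exponent rises from $2/7$ to $1/3$. Third, the convergence takes place in $C^1$ and therefore covers the gradient. Fourth, the limit depends on the model only through the error variance and the feature density, so no Sobolev radius has to be estimated.

After a review of earlier work, Section~\ref{s:model} sets out the model. Section~\ref{s:asym} states the limit theorems, and Section~\ref{s:comp} turns them into tests and bands. Section~\ref{s:concl} records the limitations. All proofs are in the appendix.

\subsection{Related Literature}

The closest work is that of Horel and Giesecke (2020), whose approach Fallahgoul, Franstianto and Lin (2024) carry over to multilayer networks. Chen and Shen (1998), Chen and White (1999) and Shen et al.\ (2023) establish asymptotic normality of smooth functionals of a network sieve estimator. Values and derivatives at a point are not functionals of that kind.

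Other distributional results modify the estimator. Liu, Boukai and Shang (2022) prove pointwise normality for a network built to reproduce a spline estimator. Ballarin, Gonon and Grigoryeva (2026) treat networks whose hidden weights are random and frozen, so that the fit is linear in the responses. Meng and Li (2025) average networks over subsamples. Fan, Wang and Zhao (2024) smooth and debias a functional of the derivative. We study a single network with all weights trained, and we know of no earlier explicit limit process for it or for its gradient.

Significance can also be tested by sample splitting, with the learner treated as a black box (Dai, Shen and Pan, 2024; Lundborg et al., 2024). These methods do not describe the law of the fitted function. We make no claim to improve on their power.

Our proofs borrow several classical ideas. The equivalent kernel of a regularized estimator goes back to Silverman (1984). Counting dimensions by volume in phase space follows Landau (1967). Networks are represented through the Radon transform as in Carroll and Dickinson (1989) and Cand\`es (1999). Concentration of measure is applied to least squares over convex sets by Chatterjee (2014). The new step is to show that the frequencies the network can afford to fit and those it cannot fit meet at one sharp boundary.

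\section{Model, Hypotheses, and Test Statistic}\label{s:model}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\[
Y=f_0(X)+\epsilon .
\]
The feature vector $X$ has law $P$ and density $p$ on $\X=[-1,1]^d$, where $d\ge2$. The error is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The function $f_0$ belongs to the Sobolev space $H^s(\X)$ for an integer $s\ge\lfloor d/2\rfloor+2$. The smallest such $s$ is the one used by Horel and Giesecke. We extend $f_0$ to $H^s(\R^d)$ by a bounded extension operator, and extend $p$ by zero.

For a finite weight measure $\mu$, their null hypothesis and test statistic for the $j$th feature are
\[
H_0:\ \int(\partial_jf_0)^2\,d\mu=0,\qquad\qquad \lambda_j^n=\int(\partial_jf_n)^2\,d\mu .
\]
Here $f_n$ is a fitted network of the form
\begin{equation}\label{net}
f(x)=b_0+\sum_{k=1}^{K_n}b_k\,\psi(a_{0,k}+a_k^\top x),\qquad \psi(t)=\frac1{1+e^{-t}}.
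\end{equation}

\section{Asymptotic Analysis}\label{s:asym}

\subsection{Asymptotics of Neural Network Estimator}

Let $\Theta_n$ be the set of networks \eqref{net} with
\[
\sum_{k=0}^{K_n}|b_k|\le c_n,\qquad \max_k\big(|a_{0,k}|+|a_k|_1\big)\le\tc_n .
\]
These are the weight constraints of Horel and Giesecke, except that the bounds may depend on $n$. Some growth is necessary, since with both bounds fixed only analytic functions can be approximated. The criterion is $L_n(f)=-\frac1{2n}\sum_i(Y_i-f(X_i))^2$.

The weight bounds determine a cutoff frequency $\Lambda_n$ and a rate $\rho_n$:
\begin{equation}\label{scales}
\ell_n=\log\frac{c_n\sqrt n}{\tc_n^{\,d+1/2}},\qquad \Lambda_n=\frac{\tc_n\ell_n}{\pi},\qquad \rho_n=\Big(\frac n{\Lambda_n^d}\Big)^{1/2}.
\end{equation}
For $x\in\X$ define a norm, a polytope and a kernel by
\[
|\xi|_x=|\xi|_1+|\xi^\top x|,\qquad S_x=\{\xi:|\xi|_x\le1\},\qquad \phi_x(z)=\frac1{(2\pi)^d}\int_{S_x}\cos(\xi^\top z)\,d\xi .
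\]
Let $\G_x$ be the centered stationary Gaussian field on $\R^d$ with
\[
\operatorname{Cov}\big(\G_x(z),\G_x(z')\big)=\frac{\sigma^2}{p(x)}\,\phi_x(z-z').
\]
We study the local error process
\[
H_{n,x}(z)=\rho_n\,(f_n-f_0)(x+z/\Lambda_n)
\]
in the space $C^1(\R^d)$, with locally uniform convergence of functions and gradients.

\begin{theorem}[Limit law of the fitted network]\label{main}
Suppose that:
\begin{enumerate}
\item The density $p$ is bounded above and away from zero on $\X$.
\item $c_n\ge\max(1,C_0\|f_0\|_{H^s})$, where $C_0$ is a sufficiently large constant depending only on $d$ and $s$.
\item For some $\gamma>0$,
\[
\gamma\log n\le\ell_n\le n^{o(1)},\qquad \gamma n^{1/(2s+d)}\le\Lambda_n\le n^{(1-\gamma)/d},\qquad K_n/\Lambda_n^d\to\infty .
\]
\item $f_n\in\Theta_n$ and $L_n(f_n)\ge\sup_{\Theta_n}L_n-o_P(\rho_n^{-2})$.
\end{enumerate}
\emph{(i)} The network has equivalent kernel $\phi_x$, in the sense that
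\begin{equation}\label{kernel}
\rho_n^2\int_\X\Big(f_n(x)-f_0(x)-\frac{\Lambda_n^d}{np(x)}\sum_{i=1}^n\epsilon_i\,\phi_x\big(\Lambda_n(x-X_i)\big)\Big)^2dx\xrightarrow{P}0 .
\end{equation}
If $X'\sim P$ is independent of the sample, then $(X',H_{n,X'})\Longrightarrow(X',\G_{X'})$.

\smallskip\noindent
\emph{(ii)} Suppose in addition that $p$ is continuous on $\X$, that $\epsilon$ is symmetric and satisfies a Poincar\'e inequality, that $\ell_n/\log n\to\infty$ and $\Lambda_n\ge\gamma n^{1/(2s)}$, and that Condition~4 holds with $o_P(1/n)$. Then
\[
H_{n,x}\Longrightarrow\G_x\qquad\text{for every interior point $x$ of $\X$}.
\]
Both limits hold jointly at finitely many locations, drawn independently in (i) and distinct in (ii). Given the locations, the limit fields are independent.
\end{theorem}

The Poincar\'e inequality is $\operatorname{Var}g(\epsilon)\le C\,\E g'(\epsilon)^2$ for all smooth $g$. Gaussian, Laplace and uniform errors satisfy it.

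The constants have a simple informal explanation. A neuron that is not saturated near $x$ has $a_0\approx-a^\top x$, and so $|a|_x\le\tc_n$ approximately. Its amplitude at frequency $\xi$ is then at most of order $\exp(-\pi|\xi|_x/\tc_n)$. Fitting the noise at that frequency costs an output weight that grows at the reciprocal exponential rate. The budget $c_n$ therefore runs out abruptly at $|\xi|_x=\Lambda_n$.

Part (i) allows a constant output bound. Take
\begin{equation}\label{tuning}
c_n=c,\qquad \tc_n=A\,n^{1/(2s+d)}/\log n,\qquad K_n\asymp(n/\log n)^{d/(2d+1)} .
\end{equation}
This width satisfies the growth condition of Horel and Giesecke. Condition~3 holds, and
\[
\Lambda_n\sim\frac{A(2s-d-1)}{2\pi(2s+d)}\,n^{1/(2s+d)},\qquad \rho_n\asymp n^{s/(2s+d)} .
\]
This is the $L^2$ minimax rate (Stone, 1982). It exceeds $r_n$ by a power of $n$ because $2s\ge d+3$. In part (ii) one may take $c_n=n^{\log\log n}$ and $\Lambda_n\asymp n^{1/(2s)}$. Then $\rho_n\asymp n^{(2s-d)/(4s)}$, the minimax rate at a fixed point over a ball of $H^s$ (see Donoho and Low, 1992).

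Horel and Giesecke also confine the fit to a ball $\{\|f\|_s\le B\}$, where $\|f\|_s^2=\sum_{|\alpha|\le s}\E(\partial^\alpha f(X))^2$. The next result covers that estimator as well.

\begin{corollary}[Behavior in $L^2$]\label{l2}
Under Conditions 1--4,
\[
\rho_n^2\|f_n-f_0\|_{L^2(P)}^2\xrightarrow{P}\sigma^2D,\qquad D=(2\pi)^{-d}\int_\X|S_x|\,dx ,
\]
and no deterministic rescaling of $f_n-f_0$ has a nonzero limit in law in $L^2(P)$. These statements and Theorem~\ref{main}(i) remain true when $\Theta_n$ is intersected with $\{\|f\|_s\le B\}$, provided that $\|f_0\|_s<B$ and $\limsup\Lambda_n^{2s+d}/n$ is small enough.
\end{corollary}

In particular, under \eqref{tuning} with $A$ small, $r_n(f_n-f_0)\to0$ in probability, whereas the argmax in the earlier theorem is nonzero. Its maximization hypothesis therefore cannot be dropped while keeping its conclusion.

\subsection{Asymptotic Distribution of Test Statistic}

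The variances of $\G_x(0)$ and $\partial_j\G_x(0)$ are
\[
v_0(x)=\frac{\sigma^2|S_x|}{(2\pi)^dp(x)},\qquad v_j(x)=\frac{\sigma^2}{(2\pi)^dp(x)}\int_{S_x}\xi_j^2\,d\xi .
\]

\begin{theorem}[Null law of the gradient statistic]\label{stat}
Let $\mu$ be a finite measure with compact support in the interior of $\X$. Let $x_1,x_2,\dots$ be its atoms and $\mu_c$ its non-atomic part. Assume either the conditions of Theorem~\ref{main}(ii), or Conditions 1--4 and that $\mu$ has a bounded density. Under $H_0$,
\[
\frac n{\Lambda_n^{d+2}}\,\lambda_j^n\Longrightarrow\int v_j\,d\mu_c+\sum_i\mu(\{x_i\})\,v_j(x_i)\,\chi_i^2 ,
\]
where the $\chi^2_i$ are independent chi-square variables with one degree of freedom.
\end{theorem}

Thus the limit is a nondegenerate mixture of chi-squares exactly when $\mu$ has atoms. Diffuse weights average over many nearly independent neighborhoods and give a constant.

\section{Computing the Asymptotic Distribution}\label{s:comp}

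In polar coordinates,
\[
|S_x|=\frac1d\int_{\Sph}|w|_x^{-d}\,dw,\qquad \int_{S_x}\xi_j^2\,d\xi=\frac1{d+2}\int_{\Sph}w_j^2\,|w|_x^{-d-2}\,dw .
\]
At $x=0$ these equal $2^d/d!$ and $2^{d+1}/(d+2)!$. To obtain an estimator $\hat v_j$, replace $\sigma^2$ by the mean squared residual. Replace $p(x)$ by the fraction of the $X_i$ in the ball of radius $n^{-1/(2d)}$ about $x$, divided by the volume of that ball.

\begin{corollary}[A pivotal test]\label{test}
Fix $m$. Let $x_1,\dots,x_m$ be independent draws from $P$, independent of the sample, under Conditions 1--4. Alternatively, let them be any distinct interior points under the conditions of Theorem~\ref{main}(ii). If $\partial_jf_0$ vanishes at these points almost surely, then
\[
T_n=\frac n{\Lambda_n^{d+2}}\sum_{i=1}^m\frac{(\partial_jf_n(x_i))^2}{\hat v_j(x_i)}
\]
converges in law to the chi-square distribution with $m$ degrees of freedom. If $\Lambda_n^{d+2}=o(n)$, then $T_n\to\infty$ in probability on the event that some $\partial_jf_0(x_i)$ is nonzero.
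\end{corollary}

With Gaussian errors one can examine all locations at once.

\begin{proposition}[Simultaneous bands]\label{band}
Assume the conditions of Theorem~\ref{main}(ii) with Gaussian $\epsilon$. Let $\X_0$ be a compact subset of the interior of $\X$, and let $\delta>0$. With probability tending to one, for all $x\in\X_0$ and $1\le j\le d$,
\[
\max\Big\{\frac{\rho_n|f_n(x)-f_0(x)|}{\sqrt{v_0(x)}},\ \frac{\rho_n|\partial_jf_n(x)-\partial_jf_0(x)|}{\Lambda_n\sqrt{v_j(x)}}\Big\}\le(1+\delta)\sqrt{2d\log\Lambda_n}.
\]
\end{proposition}

Consider the test that rejects when the band for $\partial_jf_0$ excludes zero somewhere. If $\partial_jf_0=0$ on $\X_0$, its rejection probability tends to zero. Otherwise it tends to one, provided that $\Lambda_n^{d+2}\log n=o(n)$.

\section{Conclusion}\label{s:concl}

The error of a least squares logistic network with $\ell_1$-bounded weights is asymptotically a known linear filter of the noise. This gives explicit limit laws for the network, its gradient and the gradient statistic.

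The results have limitations. They concern the logistic activation, a near-global optimizer and a fixed $f_0$. The statements at prescribed points need a superpolynomial output bound and extra assumptions on the errors. We prove no rate for the distributional approximation and report no experiments. The cutoff is sharp only on the scale of $\ell_n$, so convergence may be slow when $c_n$ is constant.

\appendix
\section{Proofs}

We drop the index $n$ from $\tc,\ell,\Lambda,\rho$, and all bounds are for large $n$. Condition~3 gives
\[
\tc=\Lambda n^{-o(1)},\qquad \tc\le\Lambda\le\sqrt n,\qquad \log(nc_n)\le C\ell .
\]
A quantity is \emph{negligible} if it is at most $\exp(C\ell-t\sqrt{\tc})$ for some constants $C,t>0$. It is then eventually smaller than $e^{-A\ell}$ for every $A$.

We write $\|\cdot\|$ and $\|\cdot\|_P$ for the norms of $L^2(\X,dx)$ and $L^2(P)$, $\|\cdot\|_2$ for an $L^2$ norm over the whole domain of a function, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical inner product and norm. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$, with inverse $\check g$. Throughout, $\X_0$ is an arbitrary compact subset of the interior of $\X$. For an arbitrary fixed $R$, let $\mathcal H=H^s(\{|z|<R\})$, which embeds compactly in $C^1$, and put $[g]_x=\|g(x+\cdot/\Lambda)\|_{\mathcal H}$.

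A \emph{neuron} is a function $\psi(a_0+a^\top x)$ with $|a_0|+|a|_1\le\tc$. Let $\N$ be the set of signed mixtures, of total variation at most one, of neurons and the constant $1$. Then $\Theta_n\subset c_n\N$. We use the classical formulas
\begin{equation}\label{logistic}
\widehat{\psi'}(r)=\frac{\pi r}{\sinh\pi r},\qquad \psi(t)=\frac12+\int_0^\infty\frac{\sin rt}{\sinh\pi r}\,dr .
\end{equation}

A \emph{cutoff} is an even, compactly supported function $\chi:\R^d\to[0,1]$ with $|\partial^\alpha\chi|\le C_\chi^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$. Such Gevrey functions exist with any prescribed symmetric compact plateau inside a symmetric open set. Integration by parts shows that each derivative of $\check\chi$ is $O(e^{-t\sqrt{|z|}})$ for some $t>0$. Put
\[
\kappa_x^{\chi,\alpha}(y)=\Lambda^d(\partial^\alpha\check\chi)(\Lambda(x-y)).
\]

Fix $\eta\in(0,1/10)$, which will tend to zero after $n\to\infty$. Constants $C$ do not depend on $\eta$, while $C_\eta$ may. Divide $\X$ into equal cubic \emph{cells} $I$ with side $b\in[\eta/2,\eta]$ and centers $x_I$. For each cell choose two cutoffs:
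\begin{itemize}
\item $\chi_I^-$ equals $1$ on $\{2\eta\le|\xi|_{x_I}\le1-4\eta\}$ and is supported in $\{\eta\le|\xi|_{x_I}\le1-3\eta\}$;
\item $\chi_I^+$ equals $1$ on $(1+\eta)^2S_{x_I}$ and is supported in $(1+3\eta)S_{x_I}$.
\end{itemize}
Since $|\xi|_x\le(1+|x-y|_\infty)|\xi|_y$,
\begin{equation}\label{close}
\int|\chi_I^\pm-1_{S_x}|\,d\xi\le C\eta\qquad\text{whenever }|x-x_I|_\infty\le\eta .
\end{equation}

We use the following form of the matrix Chernoff inequality (Tropp, 2012, Theorem~1.1). If $\|g\|_\infty^2\le A\|g\|_P^2$ on a finite-dimensional space $E$, then for $0<t<1$
\begin{equation}\label{chernoff}
\mathbb P\Big(\big|\|g\|_n^2-\|g\|_P^2\big|>t\|g\|_P^2\text{ for some }g\in E\Big)\le2\dim(E)\,e^{-nt^2/(3A)} .
\end{equation}

\begin{lemma}[Reduction to finite dimension]\label{finite}
There is a space $E$ of piecewise polynomials with $\dim E\le C\Lambda^d$ such that:
\begin{enumerate}
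\item[(a)] Every $g\in c_n\N$ is uniformly within $n^{-10}$ of an element of $E$.
\item[(b)] There is an event $\Omega_n$, depending only on the $X_i$, with $\mathbb P(\Omega_n^c)\le n^{-10}$, on which $\big|\|g\|_n^2-\|g\|_P^2\big|\le n^{-\gamma/8}\|g\|_P^2$ for all $g\in E$.
\item[(c)] Every $g\in c_n\N$ is within $2n^{-10}$ of an element of $\Theta_n$ in $C^s(\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi$ is holomorphic and bounded by $1$ on $|\operatorname{Im}t|\le\pi/2$. Hence each $g\in\N$ is holomorphic and bounded by $1$ on the polydisc of radius $1/\tc$ about any real point. Divide $\X$ into equal cubes with side between $1/(4\tc)$ and $1/(2\tc)$. On each cube let $Qg$ be the Taylor polynomial of $g$ at the center, of degree $m$ in each variable. By Cauchy's estimates, the derivatives of $g-Qg$ of order at most $s$ are bounded on each cube by $C\tc^{\,s}2^{-m}$. This is at most $n^{-10}/c_n$ for $m=\lceil C\ell\rceil$. The space $E$ of all such piecewise polynomials has dimension at most $C(\tc m)^d\le C\Lambda^d$, which proves (a).

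Expansion in Legendre polynomials gives $\|g\|_\infty^2\le C\tc^{\,d}m^{2d}\|g\|_P^2\le n^{1-\gamma/2}\|g\|_P^2$ on $E$. Thus (b) follows from \eqref{chernoff}. For (c), Carath\'eodory's theorem in $E$ gives $g'\in c_n\N$ with at most $\dim E+1\le K_n$ neurons and $Qg'=Qg$.
\end{proof}

\begin{lemma}[Functions the network can fit]\label{inner}
\leavevmode
\begin{enumerate}
\item[(a)] There is a deterministic $f_*\in\big(\frac14C_0\|f_0\|_{H^s}+o(\sqrt{c_n})\big)\N$ with $\|\partial^\alpha(f_0-f_*)\|=o(\Lambda^{|\alpha|-s})$ for $|\alpha|\le s$.
\item[(b)] Fix $\alpha$ and a cell $I$, and put $\lambda(w)=\tc/((1+\eta)|w|_{x_I})$. If $|x-x_I|_\infty\le3\eta/4$, then $\kappa_x^{\chi_I^-,\alpha}$ is within $n^{-10}$ in $C^s(\X)$ of a mixture of neurons
\[
\tilde\kappa_x(y)=\int_{\Sph}\int_{|u-w^\top x|\le\eta/4}\psi\big(\lambda(w)(w^\top y-u)\big)\,\nu_x(w,u)\,du\,dw,\qquad \|\nu_x\|_2\le c_n\sqrt n\,e^{-\eta\ell}.
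\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\in L^2(\R^d)$ be real with compactly supported Fourier transform. Fourier inversion in polar coordinates gives $g(y)=\int_{\Sph}g_w(w^\top y)\,dw$, where $\hat g_w(r)=\frac12(2\pi)^{1-d}|r|^{d-1}\hat g(rw)$. For slopes $\lambda=\lambda(w)$, define $\nu(w,\cdot)$ through its Fourier transform
\[
\hat\nu(w,r)=\frac{i\lambda}\pi\sinh\Big(\frac{\pi r}\lambda\Big)\hat g_w(r).
\]
By \eqref{logistic}, $g_w'=\lambda\psi'(\lambda\,\cdot)*\nu(w,\cdot)$. Integrating,
\begin{equation}\label{rep}
g(y)=g(0)+\iint\big[\psi(\lambda(w^\top y-u))-\psi(-\lambda u)\big]\nu(w,u)\,du\,dw .
\end{equation}
Plancherel's theorem and $|\sinh t|\le|t|e^{|t|}$ give
\begin{equation}\label{cost}
\|\nu\|_2^2\le C\int|\xi|^{d+1}e^{2\pi|\xi|/\lambda(\xi/|\xi|)}|\hat g(\xi)|^2\,d\xi
\end{equation}
for the even functions $\lambda$ used below.

(a) Take $\hat g=\hat f_0\,1\{|\xi|\le\delta\Lambda\}$ and $\lambda=\tc/(3\sqrt d)$. For fixed $\delta>0$, dominated convergence gives $\|\partial^\alpha(f_0-g)\|=o(\Lambda^{|\alpha|-s})$. Split \eqref{cost} at $|\xi|=\lambda$ and use $2s\ge d+3$ to get
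\[
\|\nu\|_2\le C\|f_0\|_{H^s}\big(1+\lambda^{-1}e^{3\sqrt d\,\delta\ell}\big).
\]
Since $e^\ell\le c_n\sqrt n$ and $\lambda$ exceeds a positive power of $n$, the last term is $o(\sqrt{c_n})$ for small $\delta$. Also $|g(0)|\le C\|f_0\|_{H^s}$. Let $f_*$ be the right side of \eqref{rep} with $u$ restricted to $|u|\le2\sqrt d$. Only neurons occur, because $\lambda(|w|_1+|u|)\le\tc$. For $|u|>2\sqrt d$ the bracket in \eqref{rep} is $O(\lambda^se^{-\lambda|u|/2})$ in $C^s(\X)$, so $g-f_*$ is negligible. The Cauchy--Schwarz inequality bounds the total weight by $|g(0)|+C\|\nu\|_2$, which determines $C_0$.

(b) Take $g=\kappa_x^{\chi_I^-,\alpha}$, so that $\hat g(\xi)=e^{-i\xi^\top x}(-i\xi/\Lambda)^\alpha\chi_I^-(\xi/\Lambda)$. If $rw$ lies in its support, then
\[
\pi|r|/\lambda(w)\le(1+\eta)(1-3\eta)\ell\le(1-2\eta)\ell .
\]
By \eqref{cost} and \eqref{scales},
\[
\|\nu\|_2\le C\Lambda^{d+1/2}e^{(1-2\eta)\ell}\le Cc_n\sqrt n\,\ell^{d+1/2}e^{-2\eta\ell}\le c_n\sqrt n\,e^{-\eta\ell}.
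\]
The cutoff vanishes near the origin and $\lambda\asymp\tc\le\Lambda$. Hence the $k$th derivative in $r$ of $e^{irw^\top x}\hat\nu(w,r)$ is at most $n^Ce^\ell(C_\eta k^2/\tc)^k$. Integrating by parts and optimizing over $k$,
\[
|\nu(w,u)|\le n^Ce^\ell\exp\big(-t_\eta\sqrt{\tc\,|u-w^\top x|}\big)\qquad\text{for some }t_\eta>0 .
\]
Both $g_w$ and $\nu(w,\cdot)$ are Schwartz functions, so $g_w=\psi(\lambda\,\cdot)*\nu(w,\cdot)$ with no constant term. Restricting to $|u-w^\top x|\le\eta/4$ causes a negligible error in $C^s(\X)$. On that range $|w|_1+|u|\le(1+\eta)|w|_{x_I}$, so only neurons occur.
\end{proof}

\begin{lemma}[Frequencies the network cannot fit]\label{outer}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $T\ge1$ and a cutoff $\chi$ equal to $1$ on $(1+\eta)TS_{x_I}$. For $g\in\N$, $x\in I\cap\X_0$ and $|\alpha|\le s$,
\[
\Big|\Lambda^{-|\alpha|}\partial^\alpha g(x)-\int_\X g\,\kappa_x^{\chi,\alpha}\Big|\le n^Ce^{-T\ell},
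\]
where $C$ does not depend on $T$.
\item[(b)] There is a space $V\subset E$ with $\dim V\le(D+C\eta)\Lambda^d$ such that every $g\in\N$ is within $C_\eta\tc^{-1/2}e^{-(1+\eta)\ell}+Cn^{-10}/c_n$ of $V$ in $L^2(\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity it suffices to treat a neuron, constants being immediate. There are two cases for each cell. Suppose first that $|a_0+a^\top x_I|>\eta\tc$. Then $|a_0+a^\top y|\ge\eta\tc/4$ whenever $|y-x_I|_\infty\le3\eta/4$. On this neighborhood of $I$, the neuron differs negligibly in $C^s$ from a constant. In the second case,
\begin{equation}\label{near}
|a|_{x_I}\le|a|_1+|a_0|+\eta\tc\le(1+\eta)\tc .
\end{equation}

(a) The kernel has negligible mass outside any fixed neighborhood of $x$. Since $\chi(0)=1$, this settles the first case. In the second case we may integrate over $\R^d$. The kernel then acts exactly as $\Lambda^{-|\alpha|}\partial^\alpha$ on each wave $\sin(r(a_0+a^\top y))$ in \eqref{logistic} with $r\le T\ell/\pi$, by \eqref{near}. The remaining waves contribute at most $\int_{T\ell/\pi}^\infty(1+r)^s(\sinh\pi r)^{-1}dr\le n^Ce^{-T\ell}$.

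(b) Let $V'$ consist of the functions that on each cell $I$ are real trigonometric polynomials with frequencies in
\[
\tfrac{2\pi}{(1+\eta)b}\,\mathbb Z^d\ \cap\ (1+\eta)^3\Lambda S_{x_I}.
\]
Counting lattice points gives $\dim V'\le(D+C\eta)\Lambda^d$. Constants on cells belong to $V'$, so only the second case with $a\ne0$ needs attention. Put $\tau=(1+\eta)\tc/|a|_{x_I}\ge1$ and $r_0=(1+\eta)\tau\ell/\pi$, and split the integral in \eqref{logistic} into three ranges.

The range $r>r_0$ defines a function of $t$ with $L^2(\R)$ norm at most $Ce^{-\pi r_0}$. Its contribution in $L^2(I)$ is at most
\[
C|a|^{-1/2}e^{-\pi r_0}\le C\tc^{-1/2}\sqrt\tau\,e^{-(1+\eta)\tau\ell}\le C\tc^{-1/2}e^{-(1+\eta)\ell}.
\]
The range $r<n^{-2}e^{-2\ell}$ contributes at most $\tc n^{-2}e^{-2\ell}$ uniformly, which is smaller.

The middle range is a mixture, of mass $O(\ell)$, of waves with frequencies in $(1+\eta)^2\Lambda S_{x_I}$. Multiply such a wave by a translated cutoff that equals $1$ on $I$ and is supported inside the concentric cube of side $(1+\eta)b$. Expand the product in a Fourier series on that cube. The coefficients decay like $\exp(-t_\eta\sqrt{\Delta})$ in the distance $\Delta$ from the frequency of the wave. The frequencies outside $(1+\eta)^3\Lambda S_{x_I}$ therefore contribute negligibly.

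This proves the bound for $V'$. Let $V$ be the orthogonal projection of $V'$ onto $E$, and apply Lemma~\ref{finite}(a).
\end{proof}

Apply Lemma~\ref{outer}(a) with $T$ so large that $c_nn^Ce^{-T\ell}\le n^{-10}$, and with one cutoff that serves for all cells and all $\eta$. The inequalities of Young and Cauchy--Schwarz then give, for $g\in2c_n\N$ and $|\alpha|\le s$,
\begin{equation}\label{bern}
\Big(\int_{\X_0}[g]_x^2\,dx\Big)^{1/2}\le C\|g\|+Cn^{-10},\qquad \sup_{\X_0}\Lambda^{-|\alpha|}|\partial^\alpha g|\le C\Lambda^{d/2}\|g\|+Cn^{-10}.
\end{equation}
Lemma~\ref{inner}(a) gives
\begin{equation}\label{bias}
\|f_0-f_*\|_n=o_P(\Lambda^{-s}),\qquad \int_{\X_0}[f_0-f_*]_x^2\,dx=o(\Lambda^{-2s}),\qquad \sup_{x\in\X_0}[f_0-f_*]_x^2=o(\Lambda^{d-2s}).
\end{equation}

We compare $H_{n,x}$ with the linear process
\[
\LL_{n,x}(z)=\frac{\rho\Lambda^d}{np(x)}\sum_{i=1}^n\epsilon_i\,\phi_x\big(\Lambda(x-X_i)+z\big).
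\]

\begin{lemma}[The linear process]\label{clt}
For each $\alpha$, the variance of $\partial^\alpha\LL_{n,x}(z)$ is bounded uniformly in $n,x,z$. At finitely many distinct interior Lebesgue points of $p$, the processes $\LL_{n,x}$ converge jointly in $C^1(\R^d)$ to independent fields $\G_x$. The covariances of their values and derivatives also converge.
\end{lemma}

\begin{proof}
The covariance of $\partial^\alpha\LL_{n,x}(z)$ and $\partial^\beta\LL_{n,x'}(z')$ is
\[
\frac{\sigma^2}{p(x)p(x')}\int\partial^\alpha\phi_x(u+z)\;\partial^\beta\phi_{x'}\big(u+z'+\Lambda(x'-x)\big)\;p(x-u/\Lambda)\,du .
\]
The kernels are bounded in $L^2$, so this is uniformly bounded and tends to zero if $x\ne x'$. At a Lebesgue point, $p(x-\cdot/\Lambda)\to p(x)$ boundedly and locally in measure. Together with $\phi_x*\phi_x=\phi_x$, this gives the stated covariance when $x=x'$. Each summand is at most $C|\epsilon_i|/\rho$, where $\rho\to\infty$ and $\epsilon_i$ is independent of $X_i$. Hence Lindeberg's condition holds. Finally, $\E\|\LL_{n,x}\|_{\mathcal H}^2$ is bounded for every $R$, which gives tightness in $C^1(\R^d)$.
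\end{proof}

\begin{proposition}[Linearization]\label{lin}
Conditions 1--4 imply \eqref{kernel}. They also imply
\begin{equation}\label{linear}
\int\|H_{n,x}-\LL_{n,x}\|_{\mathcal H}^2\,d\mu(x)\xrightarrow{P}0
\end{equation}
when $\mu$ is Lebesgue measure on $\X_0$. Under the conditions of Theorem~\ref{main}(ii), \eqref{linear} holds for every finite measure $\mu$ on $\X_0$.
\end{proposition}

\begin{proof}[Proof under Conditions 1--4]
We construct a vector $u$ that captures all the noise visible to the network, and a feasible kernel smoother $g$. A dimension count shows that they are close, and this locates $f_n$.

\emph{Step 1: the visible noise.} By clipping and centering, write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is bounded and centered with variance at most $\sigma^2$, and $\E(\epsilon'')^2\le\eta^2$. Identify functions with their vectors of values at the $X_i$, and let $\Pi_V,\Pi_E$ be the empirical orthogonal projections. Put
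\[
u=\Pi_V\epsilon'+\Pi_E\epsilon'',\qquad R_n=\sup_{f\in c_n\N}|\langle\epsilon-u,f\rangle_n| .
\]
The bounds on $\dim V$ and $\dim E$ give
\begin{equation}\label{usize}
\rho^2\,\E\|u\|_n^2\le\sigma^2D+C\eta .
\end{equation}
The contribution of $\epsilon''$ to $R_n$ is at most $n^{-10}\|\epsilon''\|_n$. That of $\epsilon'$ is $c_n$ times the supremum of $|\langle\epsilon',f-\Pi_Vf\rangle_n|$ over neurons $f$ and the constant $1$. On $\Omega_n$, the bound of Lemma~\ref{outer}(b) also holds in $\|\cdot\|_n$, up to a constant factor, by Lemma~\ref{finite}. The neurons have a uniform $(n^{-10}/c_n)$-net of size $e^{C\ell}$. Hoeffding's inequality and a union bound therefore give, on $\Omega_n$,
\begin{equation}\label{rsize}
\begin{split}
\E(R_n^2\mid X_1,\dots,X_n)^{1/2}&\le C_\eta\sqrt{\ell/n}\;c_n\tc^{-1/2}e^{-(1+\eta)\ell}+C_\eta n^{-10}\\
&=C_\eta\sqrt\ell\,e^{-\eta\ell}\,\tc^{\,d}/n+C_\eta n^{-10}=o(\rho^{-2}).
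\end{split}
\end{equation}

\emph{Step 2: a feasible smoother.} For $x\in I$ write $\kappa_x=\kappa_x^{\chi_I^-,0}$. Put
\[
g=\frac1n\sum_{i=1}^n\frac{\epsilon_i}{p(X_i)}\,\kappa_{X_i},
\]
and define $\tilde g$ in the same way from the $\tilde\kappa_x$ of Lemma~\ref{inner}(b). They differ by at most $Cn^{-10}\|\epsilon\|_n$ in $C^s(\X)$. The slopes $\lambda(w)$ are common to all points of a cell. The terms of $\tilde g$ from cell $I$ thus form a single mixture on a bounded parameter set, with density $n^{-1}\sum_{X_i\in I}\epsilon_i\nu_{X_i}/p(X_i)$, where $\nu_x$ is set to zero outside its range of integration. The summands are independent and centered, so the expected squared $L^2$ norm of this density is at most $Cc_n^2e^{-2\eta\ell}$. Summing over the cells,
\begin{equation}\label{feas}
\tilde g\in N_n\N,\qquad \E N_n^2=o(c_n^2).
\end{equation}

\emph{Step 3: $g$ is close to $u$.} Let $D_\eta=(2\pi)^{-d}\sum_I|I|\int\chi_I^-$. By \eqref{close}, $D_\eta\ge D-C\eta$. Direct calculation gives $\rho^2\E\langle\epsilon,g\rangle_n=\sigma^2D_\eta$ and
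\[
\rho^2\E\|g\|_n^2\le\sigma^2\sum_I\int\check\chi_I^-(z)^2\int_I\frac{p(x+z/\Lambda)}{p(x)}\,dx\,dz+\frac{C\Lambda^d}n\le\sigma^2D_\eta+o(1).
\]
The last step uses continuity of translation in $L^1$, Plancherel's theorem and $(\chi_I^-)^2\le\chi_I^-$. Next, $\E|\langle\epsilon-u,g\rangle_n|=o(\rho^{-2})$. On $\Omega_n$ this follows from $|\langle\epsilon-u,\tilde g\rangle_n|\le R_nN_n/c_n$ together with \eqref{rsize} and \eqref{feas}. Off $\Omega_n$, the conditional expectation given the $X_i$ is at most $C\Lambda^d$. Insert these estimates and \eqref{usize} into the identity
\[
\|g-u\|_n^2=\|g\|_n^2-2\langle\epsilon,g\rangle_n+\|u\|_n^2+2\langle\epsilon-u,g\rangle_n .
\]
The leading terms cancel, leaving
\begin{equation}\label{gu}
\limsup_n\rho^2\,\E\|g-u\|_n^2\le C\eta .
\end{equation}

\emph{Step 4: locating $f_n$.} We have $f_*\in\frac12c_n\N$. By \eqref{feas}, $f_*+\tilde g\in c_n\N$ with probability tending to one. Let $f'\in\Theta_n$ be its approximation from Lemma~\ref{finite}(c). For every $f$,
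\[
\|Y-f\|_n^2=\|u+f_0-f\|_n^2-2\langle\epsilon-u,f\rangle_n+\text{terms not involving }f .
\]
Condition~4 therefore gives
\[
\|u+f_0-f_n\|_n^2\le\|u+f_0-f'\|_n^2+4R_n+o_P(\rho^{-2}).
\]
Condition~3 gives $\rho\Lambda^{-s}\le C$, so $\|u+f_0-f'\|_n\le\|g-u\|_n+o_P(1/\rho)$ by \eqref{bias}. Hence $\|f_n-f'\|_n\le2\|g-u\|_n+o_P(1/\rho)$. Apply Lemma~\ref{finite} and \eqref{bern} to $f_n-f'\in2c_n\N$, and use \eqref{bias} again:
\begin{equation}\label{fg}
\|f_n-f_0-g\|+\Big(\int_{\X_0}[f_n-f_0-g]_x^2\,dx\Big)^{1/2}\le C\|g-u\|_n+o_P(1/\rho).
\end{equation}

\emph{Step 5: removing the cutoffs.} The variance of $\rho\Lambda^{-|\alpha|}\partial^\alpha g(x+z/\Lambda)-\partial^\alpha\LL_{n,x}(z)$ is at most $C_\eta$. Let $x$ be a Lebesgue point of $p$ in the interior of a cell $I$. By the change of variables in Lemma~\ref{clt}, this variance converges to
\[
\frac{\sigma^2}{(2\pi)^dp(x)}\int\xi^{2\alpha}(\chi_I^--1_{S_x})^2\,d\xi\le C\eta .
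\]
Integrate over $x$ and $z$, or over $x$ alone with $z=0$ and $\alpha=0$, using dominated convergence. Combine the result with \eqref{gu} and \eqref{fg}, apply Markov's inequality, and let $\eta\to0$. This proves \eqref{linear} and \eqref{kernel}.
\end{proof}

\begin{proof}[Proof under the conditions of Theorem~\ref{main}(ii)]
\emph{Step 1: removing $f_0$.} Let $\mathcal C\subset\R^n$ be the set of value vectors of $c_n\N$. It is compact, convex and symmetric. Write $\Pi_{\mathcal C}$ for the nearest-point projection, and put $\hat h=\Pi_{\mathcal C}\epsilon$ and $h'=\Pi_{\mathcal C}(f_*+\epsilon)-f_*$. Now $c_n$ exceeds every power of $n$, so $f_*\in\theta c_n\N$ with $\theta=n^{-10}$. Thus $(1-\theta)\hat h\in\mathcal C-f_*$ and $h'/(1+\theta)\in\mathcal C$. Use these two points in the variational inequalities for $h'$ and $\hat h$, and add:
\[
\|h'-\hat h\|_n^2\le\theta\langle\epsilon-h',\hat h\rangle_n+\tfrac\theta{1+\theta}\langle\epsilon-\hat h,h'\rangle_n\le2\theta\|\epsilon\|_n^2 .
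\]
Lemma~\ref{finite}(c) and strong convexity give $\|f_n-\Pi_{\mathcal C}Y\|_n^2=o_P(1/n)$. The projection is $1$-Lipschitz, and $\|f_0-f_*\|_n=o_P(n^{-1/2})$ by \eqref{bias}. So $h=f_n-f_*\in2c_n\N$ satisfies
\begin{equation}\label{pivot}
\|h-\hat h\|_n=o_P(n^{-1/2}).
\end{equation}

\emph{Step 2: a pointwise decomposition.} Fix $|\alpha|\le s$ and $x\in I\cap\X_0$, and write $\kappa^\pm=\kappa_x^{\chi_I^\pm,\alpha}$. All estimates below are uniform in $x$. Since $\ell/\log n\to\infty$, the factor $e^{-\eta\ell}$ is smaller than every power of $1/n$. Lemma~\ref{outer}(a) with $T=1+\eta$ therefore gives
\begin{equation}\label{plus}
\Lambda^{-|\alpha|}\partial^\alpha h(x)=\int_\X h\kappa^++O(n^{-10}).
\end{equation}
By Lemma~\ref{inner}(b), $\kappa^-$ is within $n^{-10}$ of some $\tilde\kappa\in n^{-10}c_n\N$. The variational inequality for $\hat h$ at $\pm n^{10}\tilde\kappa$ gives $n^{10}|\langle\epsilon-\hat h,\tilde\kappa\rangle_n|\le\langle\epsilon-\hat h,\hat h\rangle_n\le\|\epsilon\|_n^2$. Hence
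\begin{equation}\label{minus}
\langle\hat h,\kappa^-\rangle_n=\langle\epsilon,\kappa^-\rangle_n+O_P(n^{-10}).
\end{equation}

On $\Omega_n$ define $e\in E$, which depends on the sample only through the $X_i$, by
\[
\langle f,e\rangle_n=\int_\X f\kappa^+-\frac{\langle f,\kappa^-\rangle_n}{p(x)}\qquad\text{for all }f\in E .
\]
As $\kappa^-$ is uniformly within $2n^{-10}$ of $E$, Lemma~\ref{finite}(b) and polarization give $\langle f,\kappa^-\rangle_n=\int f\kappa^-p+o(\Lambda^{d/2})\|f\|_n$. By \eqref{close} and the continuity of $p$, we have $\|\kappa^+-\kappa^-p/p(x)\|^2\le C\eta\Lambda^d$. It follows that $\|e\|_n^2\le C\eta\Lambda^d$. Approximate $h$ by an element of $E$ in \eqref{plus}, and then apply \eqref{pivot} and \eqref{minus}. Since $\Lambda^{d/2}n^{-1/2}=1/\rho$, we obtain
\begin{equation}\label{decomp}
\rho\Lambda^{-|\alpha|}\partial^\alpha h(x)=\frac\rho{p(x)}\langle\epsilon,\kappa^-\rangle_n+\rho\langle\hat h,e\rangle_n+o_P(1),
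\end{equation}
where the supremum over $x\in\X_0$ of the last term tends to zero in probability.

\emph{Step 3: the nonlinear term.} Condition on a design in $\Omega_n$. The map $\epsilon\mapsto\rho\langle\Pi_{\mathcal C}\epsilon,e\rangle_n$ is odd, so it has mean zero. Its Euclidean Lipschitz constant is at most $\rho\|e\|_n/\sqrt n\le C\sqrt\eta$. The Poincar\'e inequality tensorizes, so its second moment is at most $C\eta$.

Now use \eqref{decomp} at $x+z/\Lambda$, enlarging $\X_0$ slightly. By \eqref{close}, its first term differs from $\partial^\alpha\LL_{n,x}(z)$ by a centered variable of variance at most $C\eta+o(1)$. Also $\rho\sup_x[f_0-f_*]_x\to0$ by \eqref{bias}, since $\rho^2\Lambda^{d-2s}=n\Lambda^{-2s}\le C$. Sum over $\alpha$, integrate with respect to $dz\,d\mu(x)$, apply Markov's inequality, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For (i), \eqref{kernel} is part of Proposition~\ref{lin}. Since $p$ is bounded and $\X_0$ is arbitrary, \eqref{linear} gives $\|H_{n,X'}-\LL_{n,X'}\|_{\mathcal H}\to0$ in probability for every $R$. Independent draws from $P$ are almost surely distinct interior Lebesgue points of $p$. Apply Lemma~\ref{clt} conditionally on them. For (ii), take $\mu$ to be a finite sum of point masses and apply the same lemma.
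\end{proof}

\begin{proof}[Proof of Theorem~\ref{stat}]
Put $Z_n(x)=\partial_j\LL_{n,x}(0)$. Under $H_0$, $n\Lambda^{-d-2}\lambda_j^n=\int(\partial_jH_{n,x}(0))^2d\mu$. By \eqref{linear} and the embedding of $\mathcal H$ in $C^1$, this equals $\int Z_n^2\,d\mu+o_P(1)$.

The diagonal is null for $\mu_c\otimes\mu_c$. By Lemma~\ref{clt} and dominated convergence, $\int\min(Z_n^2,A)\,d\mu_c$ has variance tending to zero and mean tending to $\int\E\min(v_j\chi^2,A)\,d\mu_c$. Since second moments converge, the mean of $\int(Z_n^2-A)_+\,d\mu_c$ tends to $\int\E(v_j\chi^2-A)_+\,d\mu_c$. Letting $A\to\infty$ gives $\int Z_n^2\,d\mu_c\to\int v_j\,d\mu_c$ in probability.

Lemma~\ref{clt} gives the joint limit at the first $k$ atoms. The remaining atoms contribute at most $C\sum_{i>k}\mu(\{x_i\})$ in expectation. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{l2}]
By \eqref{kernel}, we may replace $\rho(f_n-f_0)(x)$ by $\LL_{n,x}(0)$. The preceding truncation argument gives $\int\LL_{n,x}(0)^2dP\to\int v_0\,dP=\sigma^2D$ in probability. For fixed $\varphi\in L^2(P)$, the variance of $\int\LL_{n,x}(0)\varphi(x)\,dP$ tends to zero by Lemma~\ref{clt} and dominated convergence. Suppose that $a_n(f_n-f_0)$ converges in law in $L^2(P)$. The first fact forces $a_n=O(\rho)$. The second then shows that the limit is almost surely orthogonal to each element of a countable dense set, so it is zero.

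With the Sobolev constraint, we need only check that the competitor $f'$ in Step~4 satisfies $\|f'\|_s\le B$ with probability tending to one. The spectrum of $g$ lies in $\{|\xi|\le\Lambda\}$, so
\[
\|f'\|_s\le\|f_0\|_s+C\Lambda^s\|g\|_2+o_P(1).
\]
Writing $I_i$ for the cell of $X_i$,
\[
\rho^2\|g\|_2^2=\frac1n\sum_{i,k}\frac{\epsilon_i\epsilon_k}{p(X_i)p(X_k)}\,(\chi_{I_i}^-\chi_{I_k}^-)^\vee\big(\Lambda(X_i-X_k)\big).
\]
The diagonal part is at most $C\|\epsilon\|_n^2$. The off-diagonal part is centered with variance at most $C_\eta\Lambda^{-d}$. Hence $\Lambda^s\|g\|_2\le C(\Lambda^{2s+d}/n)^{1/2}$ with probability tending to one. As $C$ does not depend on $\eta$, this suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{test}]
Step~4 above shows that $\|f_n-f_0\|_n=O_P(1/\rho)$, so the mean squared residual converges to $\sigma^2$. At an interior Lebesgue point, the density estimator has mean tending to $p(x)$ and variance $O(n^{-1/2})$. The null limit follows from Theorem~\ref{main} and Slutsky's lemma. If $\Lambda^{d+2}=o(n)$, the same theorem gives $\partial_jf_n(x_i)\to\partial_jf_0(x_i)$ in probability, while the factor $n/\Lambda^{d+2}$ diverges.
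\end{proof}

\begin{proof}[Proof of Proposition~\ref{band}]
By \eqref{bias}, we may replace $f_n-f_0$ by $h=f_n-f_*$. By \eqref{bern}, the derivatives of $h$ of order at most two are uniformly $O_P(n^{3/2})$ near $\X_0$. It therefore suffices to bound \eqref{decomp}, for $|\alpha|\le1$, on an $n^{-3}$-net of $\X_0$ of polynomial size. Condition on a design in $\Omega_n$. Gaussian concentration for Lipschitz functions bounds the nonlinear term on the whole net by $C\sqrt{\eta\log n}$, with probability tending to one.

For each cell $I$, the map $x\mapsto\rho\langle\epsilon,\kappa_x^{\chi_I^-,\alpha}\rangle_n$ is a smooth centered Gaussian field. By Lemmas~\ref{finite} and~\ref{inner}(b), its variance near $I\cap\X_0$ is at most $(1+o(1))p(x)^2v(x)$, where $v$ is $v_0$ or $v_j$ as appropriate. The same lemmas bound the variances of its derivatives in the variable $\Lambda x$. By Sobolev embedding, its maximum modulus on a cube of side $1/\Lambda$ has bounded mean. Gaussian concentration and a union bound over $O(\Lambda^d)$ such cubes bound the linear term of \eqref{decomp} by $(1+\delta/2)\sqrt{2d\,v(x)\log\Lambda}$ for all $x\in\X_0$, with probability tending to one. Since $v$ is bounded below and $\log n\le C\log\Lambda$, a small enough $\eta$ completes the proof.
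\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item G. Ballarin, L. Gonon and L. Grigoryeva (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
\item E. J. Cand\`es (1999). Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6.
\item S. M. Carroll and B. W. Dickinson (1989). Construction of neural nets using the Radon transform. \emph{Proc. IJCNN}.
\item S. Chatterjee (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.
\item X. Chen and X. Shen (1998). Sieve extremum estimates for weakly dependent data. \emph{Econometrica} 66.
\item X. Chen and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Trans. Inform. Theory} 45.
\item B. Dai, X. Shen and W. Pan (2024). Significance tests of feature relevance for a black-box learner. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 35. arXiv:2103.04985.
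\item D. L. Donoho and M. G. Low (1992). Renormalization exponents and optimal pointwise rates of convergence. \emph{Ann. Statist.} 20.
\item H. Fallahgoul, V. Franstianto and X. Lin (2024). Asset pricing with neural networks: significance tests. \emph{J. Econometrics} 238.
\item J. Fan, W. Wang and Y. Zhao (2024). Conditional nonparametric variable screening by neural factor regression. arXiv:2408.10825.
\item E. Horel and K. Giesecke (2020). Significance tests for neural networks. \emph{J. Mach. Learn. Res.} 21(227), 1--29.
\item H. J. Landau (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117.
\item R. Liu, B. Boukai and Z. Shang (2022). Optimal nonparametric inference via deep neural network. \emph{J. Math. Anal. Appl.} 505. arXiv:1902.01687.
\item A. R. Lundborg, I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52. arXiv:2211.02039.
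\item X. Meng and Y. Li (2025). Inference for deep neural network estimators in generalized nonparametric models. arXiv:2504.09347.
\item X. Shen, C. Jiang, L. Sakhanenko and Q. Lu (2023). Asymptotic properties of neural network sieve estimators. \emph{J. Nonparametr. Stat.} 35. arXiv:1906.00875.
\item B. W. Silverman (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12.
\item C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{list}

\end{document}
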